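\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}

\begin{document}

\title{Universal Intermediate Method and Matching Lower Bounds\\ for Penalized Poisson Likelihood Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many forward and back projections a deterministic method needs to minimize a Poisson negative log-likelihood plus a convex penalty, uniformly over the data. In smooth composite optimization, a penalty that is known to the method does not affect the oracle complexity. We show that here it decides the complexity. If the subgradient of the penalty is H\"older-continuous with parameter $\nu\in[0,1]$ and constant $M$, the optimal error after $N$ projections is of order $N^{-2}+\min\{MN^{-1-2\nu},N^{-1}\}$ in high dimension. Thus a Lipschitz penalty can rule out acceleration, and then the penalized EM algorithm is optimal up to a logarithm. Full acceleration is possible from $\nu=1/2$ on, and every intermediate rate occurs in between. The lower bound allows arbitrary matrix--vector products and unlimited computation with the penalty. The upper bound is attained by one universal method, which knows neither $\nu$ nor $M$ and needs no bound on the gradient of the likelihood.
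\end{abstract}

\section{Introduction}

The subject of this paper is the penalized Poisson likelihood problem
\begin{equation}\label{eq_pr}
\min_{x\in\R^n_+}\Big[F(x)=\sum_{i=1}^m\big((Ax)_i-w_i\ln (Ax)_i\big)+h(x)\Big],
\end{equation}
where $A$ is a nonnegative matrix, $w$ is a vector of normalized counts and $h$ is a convex penalty. It is the standard model of Positron Emission Tomography (PET). The cost of a method is usually measured by the number of products with $A$ and $A^T$, called forward and back projections.

For a smooth data term, the complexity of such composite problems is well understood. The Fast Gradient Method has rate $N^{-2}$ for every simple $h$, however non-smooth \cite{nesterov2013,beck2009}, and Nesterov's universal methods \cite{nesterov2015} extend this to data terms with H\"older-continuous subgradient. Kamzolov, Dvurechensky and Gasnikov \cite{kdg} combined universality with the intermediate rates of Devolder, Glineur and Nesterov \cite{dgn}. They tested their method on PET and observed acceleration. They also pointed out that all H\"older constants of the likelihood are infinite, so they had to assume that the iterates stay away from zero, and they left the penalty out of the experiment. This leaves open which rates can really be guaranteed for \eqref{eq_pr}.

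A second line of work avoids H\"older constants. The EM algorithm \cite{shepp,cover} has error $O(\ln n/N)$ for all data \cite{csiszar,zhao2021}; see \cite{zhao2022,chu} for generalizations. Relative smoothness \cite{bbt,lfn} and saddle-point reformulations \cite{he} also give the rate $1/N$. Accelerated Bregman methods often show the rate $N^{-2}$ in experiments, but the corresponding guarantee contains a factor that is not bounded in advance \cite{hrx}. Acceleration is impossible under relative smoothness in general \cite{dtab}, and even under smoothness relative to the entropy \cite{ao}. These lower bounds concern abstract function classes and do not apply to \eqref{eq_pr}. We know of no published data-independent guarantee for the penalized problem that is better than $1/N$, and of no lower bound for it.

We find the optimal rate. Suppose that the subgradient of $h$ is H\"older-continuous in the $\ell_1$-norm with parameter $\nu\in[0,1]$ and constant $M$. Up to logarithmic factors, the best error that a deterministic method can guarantee after $N$ projections, in dimension polynomial in $N$, is
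\begin{equation}\label{eq_rate}
\frac1{N^2}+\min\Big\{\frac{M}{N^{1+2\nu}},\,\frac1N\Big\}.
\end{equation}
Our subject is the second term, which is the price of the penalty. The first term is what remains when $h=0$, and we prove it as well to make the statement complete. The second term has no analogue in smooth composite optimization, since it is present although the method knows $h$ completely and computes with it for free. For fixed $M$, the exponent $\min\{1+2\nu,2\}$ runs through all the intermediate values between 1 and 2. The lower bound covers every deterministic method built from products with $A$ and $A^T$, including primal--dual splitting methods. The upper bound is attained by a single method that adapts to $\nu$ and $M$.

We use several known ideas. The outer iteration is a contracting proximal step of Doikov and Nesterov \cite{dn}, with an inexact prox-mapping similar to the one in \cite{kdg}. The inner iteration damps large partial derivatives and pays for this with the decrease of the objective, as Allen-Zhu and Orecchia \cite{azo} do for packing linear programs. Averaging based on convexity of the partial derivatives is used in \cite{ccly,zhao2022}. That nonnegative data can make acceleration scale-invariant was shown for least squares in \cite{dlps}. The lower bounds use a resisting oracle \cite{ny}. Two ingredients are specific to the penalty. In the upper bound, the cost of a proximal step is bounded by the jump of the subgradient of $h$, and these jumps are charged to a term that is normally dropped from the analysis of acceleration. In the lower bound, the likelihood hides a path in a network, and the penalty, which measures violation of flow conservation, forces the method to uncover it one edge at a time.

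Sect.~2 contains the problem statement and three auxiliary facts. In Sect.~3 we analyze one stage of the method, and in Sect.~4 we show how to compute its prox-mappings. In Sect.~5 we restart the stages and obtain the rate of convergence. The lower bounds are proved in Sect.~6, which can be read directly after Sect.~2.

\section{Problem Statement and Preliminaries}

We write $\one$ for the vector of ones and $e_j$ for the coordinate vectors. Inequalities, quotients, logarithms, maxima and minima of vectors are coordinatewise, and $\circ$ is the coordinatewise product. The notation $O(\cdot)$ hides absolute constants only.

The matrix $A\in\R_+^{m\times n}$ has no zero rows, each of its columns sums to one, and $w\in\R^m_+$ satisfies $\sum_iw_i=1$. This is the usual normalization, obtained by rescaling the variables and dividing the objective by the total count. The penalty $h:\R^n\to\R$ is convex and $h(x)\ge h(0)=0$ for all $x$. Thus $F=f+H$, where
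\[
f(x)=-\sum_{i=1}^m w_i\ln(Ax)_i,\qquad H(x)=\la\one,x\ra+h(x).
\]
The function $F$ is closed and $F(x)\ge\|x\|_1-\ln\|x\|_1$ on $\R^n_+$, so \eqref{eq_pr} has a solution $x^*$. We put $F^*=F(x^*)$. If $h=0$, then $x^*$ lies in the standard simplex, and \eqref{eq_pr} is the PET problem of \cite{kdg} with normalized columns.

\begin{definition}
A method knows $n,m,w$ and $h$, and learns about $A$ only from an \emph{oracle}. In one call it submits any $x\in\R^n$ and $y\in\R^m$ and receives $Ax$ and $A^Ty$. Finally it outputs a point of $\R^n_+$.
\end{definition}

Our method uses $h$ only to minimize the sum of $h$ and a separable convex function, and to obtain the subgradient that certifies optimality. The M-step of the penalized EM algorithm is a problem of the same kind.

\begin{definition}
The class $\mathcal H(\nu,M)$ consists of the penalties with $\|s-s'\|_\infty\le M\|x-x'\|_1^\nu$ for all $x\ne x'$, $s\in\partial h(x)$ and $s'\in\partial h(x')$. For an arbitrary penalty and $t>0$ we put
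\[
\omega(t)=\sup_{x,j}\frac{h(x+te_j)+h(x-te_j)-2h(x)}{t}\in[0,+\infty].
\]
\end{definition}

The subgradient inequalities at $x\pm te_j$ give $\omega(t)\le2Mt^\nu$ for $h\in\mathcal H(\nu,M)$. Total variation corresponds to $\nu=0$, quadratic and Huber penalties to $\nu=1$, and $\|Bx\|_p^p$ with $1<p<2$ to $\nu=p-1$.

\begin{lemma}\label{lem_sub}
Let $s\in\partial H(x)$, $s'\in\partial H(x')$ and $d=H(x)-H(x')-\la s',x-x'\ra$. Then $\|s-s'\|_\infty\le\omega(t)+d/t$ for every $t>0$.
\end{lemma}
\begin{proof}
Add the inequalities $H(x\pm te_j)\ge H(x)\pm ts_j$ and $H(x\mp te_j)\ge H(x)-d\mp ts'_j$.
\end{proof}

For $x>0$ put $\rho(x)=-\nabla f(x)=A^T(w/Ax)$. One evaluation of $\rho$ takes two oracle calls. Each $\rho_j$ is nonnegative, convex and nonincreasing in every variable, and
\begin{equation}\label{eq_rho}
\la\rho(x),x\ra=1,\qquad\rho(tx)=\rho(x)/t\quad(t>0).
\end{equation}
The next lemma takes the place of a H\"older condition on $f$. It bounds the curvature of $f$ by an increment of the gradient, which the method can observe.

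\begin{lemma}\label{lem_curv}
Let $b,z,z'>0$ and $z'\le2z$. Then
\[
f(b+z')-f(b+z)+\la\rho(b+z),z'-z\ra\le\sum_{j=1}^n\big(\rho_j(b)-\rho_j(b+z)\big)(z'_j-z_j)\ln\frac{z'_j}{z_j}.
\]
\end{lemma}
\begin{proof}
Put $\Delta=z'-z$, $z^t=z+t\Delta$ and $y^t=\min\{z,z^t\}$ for $t\in[0,1]$. For every row $a$ of $A$, the Cauchy--Schwarz inequality gives $\la a,\Delta\ra^2\le\la a,y^t\ra\sum_ja_j\Delta_j^2/y^t_j$. Moreover,
\[
\frac{\la a,y^t\ra}{\la a,b+z^t\ra^2}\le\frac{\la a,y^t\ra}{\la a,b\ra\la a,b+y^t\ra}=\frac1{\la a,b\ra}-\frac1{\la a,b+y^t\ra}\le\frac1{\la a,b\ra}-\frac1{\la a,b+z\ra}.
\]
Summing over the rows with weights $w_i$, we get
\[
\la\nabla^2f(b+z^t)\Delta,\Delta\ra\le\sum_j\big(\rho_j(b)-\rho_j(b+z)\big)\Delta_j^2/y^t_j.
\]
Since $z^t\le(1+t)z$, we have $(1-t)z^t\le y^t$. It remains to multiply the last display by $1-t$, integrate over $[0,1]$, and use $\int_0^1\Delta_j^2/z^t_j\,dt=\Delta_j\ln(z'_j/z_j)$.
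\end{proof}

The method starts from a point that depends only on the penalty:
\[
\xi=\argmin_{x>0}\Big\{H(x)-\frac1n\sum_{j=1}^n\ln x_j\Big\},\qquad\pi=\frac{\one}{n\xi}.
\]

\begin{lemma}\label{lem_center}
We have $H(\xi)\le1$, $H(x^*)\le1$ and $F(\xi)-F^*\le1+\ln(2n)$. For every $x\ge0$,
\begin{equation}\label{eq_center}
\la\pi,x\ra\le1+H(x),\qquad x\le n(1+H(x))\,\xi.
\end{equation}
\end{lemma}
\begin{proof}
By optimality, $\pi\in\partial H(\xi)$, so $\la\pi,x\ra\le1+H(x)-H(\xi)$. This gives \eqref{eq_center} and, for $x=0$, the bound $H(\xi)\le1$. For $t\in(0,1)$ we have $0\le F(tx^*)-F^*\le-\ln t-(1-t)H(x^*)$. Letting $t\to1$, we get $H(x^*)\le1$. Hence $x^*\le2n\xi$ and $f(\xi)\le f(x^*)+\ln(2n)$.
\end{proof}

\section{Universal Intermediate Proximal Method}

The method has one integer parameter $K$, which is determined by the budget of oracle calls. We put $\ell=\ln(nK)$ and assume that $K\ge\max\{64,32\ell\}$. In particular, $\ell\ge4$. Let
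\[
\theta=\frac4K,\qquad\sigma=\frac1{K^2},\qquad\eta=\frac1{(nK)^3},\qquad Q=\{x:\ x\ge\sigma\xi\}.
\]
The method works in stages. A stage starts from a point $y\in Q$, has a step size $\alpha\in[1,K]$, and uses the Bregman divergence of a weighted entropy:
\[
c=\one+\pi+\rho(y),\qquad V(z,z')=\sum_{j=1}^nc_j\,\kappa(z_j,z'_j),\qquad\kappa(t,t')=t'\ln\frac{t'}t-t'+t.
\]
We recall that $\kappa(t,t')\ge(\sqrt t-\sqrt{t'})^2$ and that
\begin{equation}\label{eq_three}
\la c\circ\ln(z'/z),\,z''-z'\ra=V(z,z'')-V(z',z'')-V(z,z').
\end{equation}
Iteration $k$ of a stage approximately minimizes over $Q$ the function
\begin{equation}\label{eq_Phi}
\Phi_k(z)=\frac\alpha\theta F(b_k+\theta z)+V(z_{k-1},z),\qquad b_k=(1-\theta)x_{k-1}.
\end{equation}

\begin{definition}\label{def_adm}
A pair $(z,s)$ with $z\in Q$ and $s\in\partial H(b_k+\theta z)$ is \emph{admissible} at iteration $k$ if the vector $\zeta=\alpha\big(s-\rho(b_k+\theta z)\big)+c\circ\ln(z/z_{k-1})\in\partial\Phi_k(z)$ satisfies
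\[
\zeta\ge-\eta\pi,\qquad\la\zeta,z-\sigma\xi\ra\le\eta.
\]
\end{definition}

Admissibility is checked with one evaluation of $\rho$. It implies
\begin{equation}\label{eq_adm}
\la\zeta,z-z'\ra\le\eta\,(1+\la\pi,z'\ra),\qquad\forall z'\in Q.
\end{equation}

\begin{algorithm}[H]
\caption{One stage}\label{alg_stage}
\begin{algorithmic}[1]
\Require $y\in Q$ -- starting point, $\alpha\in[1,K]$ -- step size.
\State Set $x_0=z_0=y$ and $c=\one+\pi+\rho(y)$.
\For{$k=1,\dots,K$}
\State Find an admissible pair $(z_k,s_k)$ by Algorithm \ref{alg_prox}.
\State Set $x_k=(1-\theta)x_{k-1}+\theta z_k$.
\EndFor
\State \Return $y^+=\frac1K\sum_{k=1}^Kx_k$.
\end{algorithmic}
\end{algorithm}

All these points lie in $Q$. Since $b_k\ge(1-\theta)^Ky\ge y/256$ and $\sigma\xi\le y$, we get from \eqref{eq_rho}
\begin{equation}\label{eq_c}
\rho(b_k)\le256\,c,\qquad\la c,\xi\ra\le2+K^2\le2K^2,\qquad\pi\le c\le2nK^2\pi.
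\end{equation}

To measure progress, we put $\tilde x=(1-\sigma)x^*+\sigma\xi\in Q$. By Lemma \ref{lem_center}, $H(\tilde x)\le1$, $\la\pi,\tilde x\ra\le2$, $\tilde x\le2n\xi$ and $F(\tilde x)\le F^*-\ln(1-\sigma)+\sigma\le F^*+3\sigma$. For $x>0$ define
\[
\Gamma(x)=\la\rho(x),\tilde x\ra-1+H(x)-H(\tilde x)+3\sigma.
\]
The function $\Gamma$ is convex because each $\rho_j$ is. Convexity of $f$ gives $\la\rho(x),\tilde x\ra-1\ge f(x)-f(\tilde x)$. Therefore
\begin{equation}\label{eq_Gamma}
0\le F(x)-F^*\le\Gamma(x),\qquad\la\rho(x),\tilde x\ra+H(x)\le\Gamma(x)+2,\qquad\Gamma(\xi)\le3n.
\end{equation}

In the next theorem we keep the linearization errors of the penalty,
\[
d_k=H(x_{k-1})-H(x_k)-\la s_k,x_{k-1}-x_k\ra\ge0.
\]
They are not needed for convergence, but in Sect.~5 they pay for the prox-mappings.

\begin{theorem}\label{th_stage}
Let $k\le K$, and let $(z_1,s_1),\dots,(z_k,s_k)$ be any admissible pairs in Algorithm \ref{alg_stage}. Then
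\begin{equation}\label{eq_energy}
\alpha\sum_{i=1}^k\Gamma(x_i)+\frac{\alpha K}8\sum_{i=1}^kd_i\le\frac38\,\alpha K\,\Gamma(y)+18\ell.
\end{equation}
\end{theorem}
\begin{proof}
Put $g_i=s_i-\rho(x_i)$ and $\beta=\alpha(1-\theta)/\theta\in[\alpha K/8,\alpha K/4]$. By \eqref{eq_adm} and \eqref{eq_three},
\[
\alpha\la g_i,z_i-\tilde x\ra\le3\eta+V(z_{i-1},\tilde x)-V(z_i,\tilde x).
\]
Since $\alpha(x_i-z_i)=\beta(x_{i-1}-x_i)$ and $f$ is convex,
\[
\alpha\la g_i,x_i-z_i\ra\le\beta\big(F(x_{i-1})-F(x_i)-d_i\big).
\]
By \eqref{eq_rho} and convexity of $H$, we also have $\la g_i,x_i-\tilde x\ra\ge\Gamma(x_i)-3\sigma$. We combine these inequalities, sum over $i$, and use $3K(\eta+\alpha\sigma)\le6$ and $F(y)-F(x_k)\le\Gamma(y)$. This gives
\[
\alpha\sum_{i=1}^k\Gamma(x_i)+\beta\sum_{i=1}^kd_i\le\beta\,\Gamma(y)+V(y,\tilde x)+6.
\]
By \eqref{eq_center} and \eqref{eq_Gamma}, $\la c,\tilde x\ra\le\Gamma(y)+5$ and $\la c,y\ra\le2H(y)+2\le2\Gamma(y)+6$. Also $\ln(\tilde x_j/y_j)\le\ln(2nK^2)\le3\ell$. Hence
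\[
V(y,\tilde x)+6\le3\ell\la c,\tilde x\ra+\la c,y\ra+6\le4\ell\,\Gamma(y)+18\ell.
\]
Since $4\ell\le\alpha K/8$, we obtain \eqref{eq_energy}.
\end{proof}

\begin{corollary}\label{cor_stage}
The output of a stage satisfies
\begin{equation}\label{eq_contr}
\Gamma(y^+)\le\frac38\,\Gamma(y)+\frac{18\ell}{\alpha K}.
\end{equation}
If $\Gamma(y)\le3n$, then $\Gamma(y^+)\le3n$ and, for any choice of admissible pairs up to iteration $k$,
\begin{align}
&\Gamma(x_k)\le2nK,\qquad\sigma\xi\le x_k,z_k\le n^2K^2\xi&&(k\ge0),\label{eq_box}\\
&\alpha\big(\rho(x_k)-s_k\big)\le5\ell\,c&&(k\ge1).\label{eq_dual}
\end{align}
\end{corollary}
\begin{proof}
Inequality \eqref{eq_contr} follows from \eqref{eq_energy} and convexity of $\Gamma$. Let $\Gamma(y)\le3n$. The bounds on $\Gamma(y^+)$ and $\Gamma(x_k)$ follow from \eqref{eq_contr}, \eqref{eq_energy} and $\ell\le K/32$. Then \eqref{eq_center} and \eqref{eq_Gamma} give $x_k\le3n^2K\xi$. Since $z_0=x_0$ and $z_k\le x_k/\theta$, we get \eqref{eq_box}. Consequently $|\ln(z_{k,j}/z_{k-1,j})|\le4\ell$, and the first condition of Definition \ref{def_adm} gives \eqref{eq_dual}.
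\end{proof}

\section{Computing the prox-mapping}

In this section we fix an iteration $k$ of a stage with $\Gamma(y)\le3n$, and write $b=b_k$ and $\bar z=z_{k-1}$. Let $\hat z$ be the minimizer of $\Phi_k$ over $Q$, and let $\hat x=b+\theta\hat z$. By optimality, there is $\hat s\in\partial H(\hat x)$ for which the vector $\hat\zeta$ from Definition \ref{def_adm} satisfies $\hat\zeta\ge0$ and $\la\hat\zeta,\hat z-\sigma\xi\ra=0$. So $(\hat z,\hat s)$ is admissible, and \eqref{eq_box}, \eqref{eq_dual} apply to it. The cost of the iteration will be governed by
\[
\Lambda_k=\max\Big\{0,\ \max_j\frac{\alpha(\rho_j(b)-\hat s_j)}{c_j}\Big\}.
\]
From \eqref{eq_c}, \eqref{eq_dual} and $\rho(\hat x)\ge0$ we get a first bound,
\begin{equation}\label{eq_crude}
\Lambda_k\le256\alpha+5\ell.
\end{equation}

We split $\Phi_k(z)=P(z)+R(z)+V(\bar z,z)$, where
\[
P(z)=\frac\alpha\theta f(b+\theta z)+\alpha\la\rho(b),z\ra,\qquad R(z)=\frac\alpha\theta H(b+\theta z)-\alpha\la\rho(b),z\ra.
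\]
The gradient $q(z)=\nabla P(z)=\alpha(\rho(b)-\rho(b+\theta z))$ satisfies $0\le q(z)\le256Kc$.

Lemma \ref{lem_curv} applies only if no coordinate more than doubles in one step, whereas the penalty may force a small coordinate to grow by a large factor. To prevent this, we let the penalty use an additional vector $v\ge0$ at a price $\Lambda$, and consider
\[
\Psi(z,v)=P(z)+V(\bar z,z)+R(z+v)+\Lambda\la c,v\ra,\qquad z\in Q,\ v\ge0.
\]
Given $z\in Q$, we put $W=\max\{2q(z),8\Lambda c\}$ and make the step
\begin{equation}\label{eq_step}
(z^+,v^+)\in\argmin_{z'\in Q,\ v'\ge0}\Big\{\la q(z),z'\ra+\sum_jW_j\kappa(z_j,z'_j)+V(\bar z,z')+R(z'+v')+\Lambda\la c,v'\ra\Big\}.
\end{equation}
If we minimize coordinatewise over the ways to split $z'+v'$, then \eqref{eq_step} becomes the minimization of $h$ plus a separable convex function of $x=b+\theta(z'+v')$. Put $\gamma=\ln(z/z^+)$. The optimality conditions for \eqref{eq_step} provide $s\in\partial H(b+\theta(z^+ +v^+))$ such that $r=\alpha(s-\rho(b))$ satisfies
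\begin{equation}\label{eq_kkt}
\begin{aligned}
&r+\Lambda c\ge0,&&\la r+\Lambda c,v^+\ra=0,\\
&\mu:=q(z)-W\circ\gamma+c\circ\ln(z^+/\bar z)+r\ge0,\qquad&&\la\mu,z^+-\sigma\xi\ra=0.
\end{aligned}
\end{equation}
The price $\Lambda$ is found by doubling.

\begin{algorithm}[H]
\caption{Inexact prox-mapping}\label{alg_prox}
\begin{algorithmic}[1]
\For{$\Lambda=4\ell,\,8\ell,\,16\ell,\dots$}
\State Starting from $(z,v)=(x_{k-1},0)$, make $\lceil300\Lambda\ell\rceil$ steps \eqref{eq_step}. If one of these problems has no solution, pass to the next $\Lambda$.
\State If the pair $(z^+ +v^+,s)$ from the last step is admissible, \Return it.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th_prox}
Algorithm \ref{alg_prox} returns an admissible pair after $O(\ell(\Lambda_k+\ell))$ evaluations of $\rho$ and steps \eqref{eq_step}.
\end{theorem}
\begin{proof}
It suffices to show that the algorithm stops, at the latest, at the first value $\Lambda\ge\Lambda_k+1$. We fix this value. By \eqref{eq_crude}, $4\ell\le\Lambda\le520K$. We show that the price is high enough to make $v=0$ optimal, then prove linear convergence, and finally check admissibility.

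\underline{The price is sufficient.}
The vector $\hat r=\alpha(\hat s-\rho(b))$ belongs to $\partial R(\hat z)$ and satisfies $\hat r+\Lambda c\ge c$. Hence $R(z+v)+\Lambda\la c,v\ra\ge R(\hat z)+\la\hat r,z-\hat z\ra+\la c,v\ra$. In particular, the objective in \eqref{eq_step} is coercive, so all steps are well defined. Also, by convexity,
\begin{equation}\label{eq_pen}
\delta(z,v):=\Psi(z,v)-\Phi_k(\hat z)\ge\la\hat\zeta,z-\hat z\ra+\la c,v\ra\ge\la c,v\ra\ge0.
\end{equation}

\underline{Linear convergence.}
Consider one step from $(z,v)$, and write $q=q(z)$, $\delta=\delta(z,v)$, $\delta^+=\delta(z^+,v^+)$. If $z^+_j=\sigma\xi_j$, then $\gamma_j\ge0$. If $z^+_j>\sigma\xi_j$, then $\mu_j=0$. Since $\ln(z^+_j/\bar z_j)\ge-4\ell\ge-\Lambda$ by \eqref{eq_box}, in this case \eqref{eq_kkt} gives $W_j\gamma_j\ge q_j-2\Lambda c_j$. Therefore
\begin{equation}\label{eq_gamma}
\gamma_j\ge-\tfrac14\ \text{ for all }j,\qquad\gamma_j\ge\tfrac14\ \text{ if }z_j^+>\sigma\xi_j\text{ and }W_j>8\Lambda c_j.
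\end{equation}
Put $S=\sum_jW_j\gamma_j(z_j-z_j^+)$. All terms of this sum are nonnegative. By \eqref{eq_gamma} we have $z^+\le2z$, so Lemma \ref{lem_curv} and $W\ge2q$ give
\[
P(z^+)-P(z)-\la q,z^+-z\ra\le S/2.
\]
Hence $P(z')\ge P(z^+)-S/2+\la q,z'-z^+\ra$ for all $z'\in Q$. We add identity \eqref{eq_three} for $V(\bar z,z')$ and the subgradient inequality for $R$ at $z^+ +v^+$, and use \eqref{eq_kkt}. For all $z'\in Q$ and $v'\ge0$ this gives
\begin{equation}\label{eq_model}
\Psi(z',v')\ge\Psi(z^+,v^+)-S/2+\la W\circ\gamma,z'-z^+\ra+V(z^+,z').
\end{equation}
Taking $(z',v')=(z,v)$, we get $S\le2(\delta-\delta^+)$. Taking $(z',v')=(\hat z,0)$, we get
\[
\delta^+ +V(z^+,\hat z)\le\frac S2+8\Lambda\la c\circ\gamma,z^+-\hat z\ra+\sum_j(W_j-8\Lambda c_j)\gamma_j(z_j^+-\hat z_j).
\]
By \eqref{eq_three}, $\la c\circ\gamma,z^+-\hat z\ra\le V(z,\hat z)-V(z^+,\hat z)$. In the last sum, the terms with $z_j^+=\sigma\xi_j$ are nonpositive, because there $\gamma_j\ge0$ and $z_j^+\le\hat z_j$. In every other nonzero term, $\gamma_j\ge1/4$ by \eqref{eq_gamma}, so $z^+_j\le4(z_j-z_j^+)$. Thus the sum is at most $4S$. Since $9S/2\le9(\delta-\delta^+)$, we obtain
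\[
10\,\delta^+ +(8\Lambda+1)V(z^+,\hat z)\le9\,\delta+8\Lambda V(z,\hat z).
\]
So each step multiplies $E=10\,\delta+(8\Lambda+1)V(z,\hat z)$ by at most $1-1/(8\Lambda+1)$.

By \eqref{eq_c}, the divergence $V$ between any two points of the box in \eqref{eq_box} is at most $(4\ell+1)\cdot2n^2K^4\le n^2K^5$. At the start $b+\theta z=x_{k-1}$, so $\delta\le(\alpha/\theta)\Gamma(x_{k-1})+n^2K^5\le2n^2K^5$ and $E\le(8\Lambda+21)n^2K^5\le(nK)^9$. Since $300\Lambda\ell-1\ge35(8\Lambda+1)\ell$, we have $E\le(nK)^{-26}$ both before and after the last step.

\underline{Admissibility.}
Consider the last step, and put $z'=z^+ +v^+$ and $\tau=(nK)^{-12}$. Every $x\in Q$ satisfies $c_jx_j\ge1/(nK^2)$. So the bound on $E$, the inequality $\kappa(t,t')\ge(\sqrt t-\sqrt{t'})^2$ and \eqref{eq_pen} give
\[
|\ln(z_j/\hat z_j)|\le3\tau,\qquad|\ln(z^+_j/\hat z_j)|\le3\tau,\qquad v^+\le\tau z^+.
\]
Hence $|\gamma_j|\le6\tau$ and $|\ln(z'_j/z_j)|\le7\tau$. Monotonicity and homogeneity of $\rho$ now give $|q(z')-q(z)|\le8\tau\cdot256Kc$. The vector $\zeta$ of the pair $(z',s)$ satisfies
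\[
\zeta-\mu=q(z')-q(z)+W\circ\gamma+c\circ\ln(z'/z^+).
\]
Since $W\le4160Kc$ and $K\ge64$, it follows that $|\zeta-\mu|\le K^4\tau c$. Then $\mu\ge0$ and \eqref{eq_c} give $\zeta\ge-2nK^6\tau\pi\ge-\eta\pi$.

If $\mu_jv_j^+>0$, then $z_j^+=\sigma\xi_j$ and $r_j<0$ by \eqref{eq_kkt}, so $\mu_j\le q_j\le256Kc_j$. Also $\la c,z'\ra\le2\la c,\hat z\ra\le4n^2K^4$. Therefore
\[
\la\zeta,z'-\sigma\xi\ra\le\la\mu,v^+\ra+K^4\tau\la c,z'\ra\le256K(nK)^{-26}+4n^2K^8\tau\le\eta.\qedhere
\]
\end{proof}

The bound \eqref{eq_crude} is proportional to the step size, so by itself it gives no acceleration. The next lemma shows that $\Lambda_k$ is much smaller unless the subgradient of the penalty jumps.

\begin{lemma}\label{lem_jump}
For $k\ge2$ we have $\Lambda_k\le1032+5\ell+2\alpha\,\omega(K^{-2})+\alpha K^2d_k$.
\end{lemma}
\begin{proof}
Let $\zeta$ be the vector of the accepted pair $(z_k,s_k)$. By \eqref{eq_adm} and \eqref{eq_box}, $\la\zeta,z_k-\hat z\ra\le2\eta n^2K^2\le2/K$, while $\la\hat\zeta,z_k-\hat z\ra\ge0$. The gradients of $f$ and of $V(\bar z,\cdot)$ are monotone, so $\alpha\la s_k-\hat s,z_k-\hat z\ra\le\la\zeta-\hat\zeta,z_k-\hat z\ra\le2/K$. Hence
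\[
H(x_k)-H(\hat x)-\la\hat s,x_k-\hat x\ra\le\la s_k-\hat s,x_k-\hat x\ra\le\frac8{\alpha K^2}.
\]
Two applications of Lemma \ref{lem_sub} with $t=K^{-2}$ give
\[
\|s_k-\hat s\|_\infty\le\omega(K^{-2})+8/\alpha,\qquad\|s_{k-1}-s_k\|_\infty\le\omega(K^{-2})+K^2d_k.
\]
By \eqref{eq_rho}, $\rho(x_{k-1})=(1-\theta)\rho(b)$, and therefore
\[
\alpha(\rho(b)-\hat s)=\alpha\theta\rho(b)+\alpha\big(\rho(x_{k-1})-s_{k-1}\big)+\alpha(s_{k-1}-\hat s).
\]
The first term is at most $1024c$ by \eqref{eq_c}, and the second is at most $5\ell c$ by \eqref{eq_dual}. For the third we use the two bounds above and $c\ge\one$.
\end{proof}

\section{Restarts and the rate of convergence}

The best step size depends on $\omega$, but the method does not have to know it. It doubles $\alpha$ from stage to stage until it is interrupted. A step size that is too large makes a stage expensive, but it does not spoil the stages already completed.

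\begin{algorithm}[H]
\caption{Universal Intermediate Proximal Method (UIPM)}\label{alg_main}
\begin{algorithmic}[1]
\Require $K$ -- length of a stage.
\State Set $y_0=\xi$ and $i_0=\lceil2\ell\rceil$.
\For{$i=1,\dots,i_0+\lfloor\log_2K\rfloor$}
\State Set $\alpha_i=\max\{1,2^{i-i_0}\}$.
\State Let $y_i$ be the output of Algorithm \ref{alg_stage} with $y=y_{i-1}$ and $\alpha=\alpha_i$.
\EndFor
\State On termination or interruption, output the last computed $y_i$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th_upper}
There is an absolute constant $C$ with the following property. Let $K\ge\max\{64,32\ell\}$, and let UIPM be allowed at least $CK\ell^3$ oracle calls. Then, for all $A$, $w$ and $h$, its output $y$ satisfies
\begin{equation}\label{eq_upper}
F(y)-F^*\le144\max\Big\{\frac{\ell}{K^2},\ \frac{\min\{1,\omega(K^{-2})\}}{K}\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
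\underline{Accuracy of a stage.}
By \eqref{eq_Gamma} and Corollary \ref{cor_stage}, $\Gamma(y_i)\le3n$ for all $i$, so the results of Sect.~4 apply to every stage. By \eqref{eq_contr},
\[
\Gamma(y_{i_0})\le3n\Big(\frac38\Big)^{2\ell}+\frac85\cdot\frac{18\ell}K\le\frac{30\ell}K.
\]
For $i>i_0$, \eqref{eq_contr} reads $\alpha_iK\Gamma(y_i)\le\frac34\alpha_{i-1}K\Gamma(y_{i-1})+18\ell$. By induction,
\begin{equation}\label{eq_acc}
F(y_i)-F^*\le\Gamma(y_i)\le\frac{72\ell}{\alpha_iK},\qquad i\ge i_0.
\end{equation}

\underline{Cost of a stage.}
Put $\bar\omega=\min\{1,\omega(K^{-2})\}$. We claim that in stage $i$
\begin{equation}\label{eq_sum}
\sum_{k=1}^K\Lambda_k=O(K\ell+\alpha_iK\bar\omega).
\end{equation}
If $i\le i_0$ or $\bar\omega=1$, this follows from \eqref{eq_crude}. Otherwise, by \eqref{eq_acc}, the right-hand side of \eqref{eq_energy} is at most $72\ell$, so $\alpha_iK^2\sum_kd_k\le576K\ell$. Now \eqref{eq_sum} follows from Lemma \ref{lem_jump} for $k\ge2$, and from \eqref{eq_crude} and $\alpha_i\le K$ for $k=1$.

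\underline{Proof of \eqref{eq_upper}.}
Put $\bar\alpha=\min\{K,\ell/\bar\omega\}\ge1$. By \eqref{eq_sum} and Theorem \ref{th_prox}, every stage with $\alpha_i\le\bar\alpha$ makes $O(K\ell^2)$ oracle calls. There are $O(\ell)$ such stages, so all of them are completed if $C$ is large enough. The last of them has $i\ge i_0$ and $\alpha_i>\bar\alpha/2$. By \eqref{eq_acc}, this stage and all later ones have error at most $144\ell/(\bar\alpha K)$, which is \eqref{eq_upper}.
\end{proof}

\begin{corollary}\label{cor_upper}
For every $N\ge3$ there is a deterministic method with at most $N$ oracle calls, using neither $\nu$ nor $M$, such that for all $A$, $w$ and $h\in\mathcal H(\nu,M)$ its output satisfies
\[
F(y)-F^*=O\bigg(\ln^9(nN)\Big[\frac1{N^2}+\min\Big\{\frac M{N^{1+2\nu}},\frac1N\Big\}\Big]\bigg).
\]
\end{corollary}
\begin{proof}
We may assume $C\ge1$. Put $\bar\ell=\ln(nN)$ and $K=\lfloor N/(C\bar\ell^3)\rfloor$. If $K\ge\max\{64,32\bar\ell\}$, we run UIPM and use \eqref{eq_upper} with $\ell\le\bar\ell$ and $\omega(K^{-2})\le2MK^{-2\nu}$. Otherwise $N=O(\bar\ell^4)$, and we output $\xi$. By Lemma \ref{lem_center}, its error is $O(\bar\ell)=O(\bar\ell^9/N^2)$.
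\end{proof}

Errors in the model of the scanner, which motivate the experiment in \cite{kdg}, do not accumulate. Suppose that the oracle uses a fixed normalized matrix whose entries are within a factor $e^{\pm\delta_u}$ of the true ones. Then $f$ changes by at most $\delta_u$ at every point, and \eqref{eq_upper} holds with the additional term $2\delta_u$.

\section{Lower bounds}

We now show that both terms of \eqref{eq_rate} are necessary. The notation of Sects.~3--5 is not used here. We construct $A$ while the method runs, from vectors that are orthogonal to its earlier queries. The next lemma provides such vectors under the bounds needed for $A\ge0$. We write $[D]=\{1,\dots,D\}$.

\begin{lemma}\label{lem_hide}
Let $L\ge1$.
\begin{enumerate}
\item[(a)] Given $p$ vectors in $\R^{m_0}$, there is $u\in[-1,L]^{m_0}$ orthogonal to all of them, with at most $p$ entries in the open interval $(-1,L)$.
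\item[(b)] Let $Z\subset\R^{D\times D}$ be a subspace with $\dim Z\le D/(L+1)$. Then there is $a\in[D]$, which we call \emph{light for $Z$}, with the following property. For every $b\in[D]$ there is $v\perp Z$ such that $v_{ab}=0$, $v_{ab'}=1$ for $b'\ne b$, and $|v_{a'b'}|\le1/L$ for $a'\ne a$ and all $b'$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The vectors in $[-1,L]^{m_0}$ orthogonal to the given ones form a polytope containing $0$. Take any vertex of it.

(b) Let $\|\cdot\|_1$ be the entrywise norm and $z_{a\cdot}$ the $a$-th row of $z$. Choose a basis $z^1,\dots,z^p$ of $Z$ with $\|z^i\|_1=1$ that maximizes the absolute value of the determinant (an Auerbach basis). By Cramer's rule, every $z\in Z$ has coefficients at most $\|z\|_1$ in absolute value. Since $\sum_a\sum_i\|z^i_{a\cdot}\|_1=p$, some $a$ satisfies $\sum_i\|z^i_{a\cdot}\|_1\le1/(L+1)$. For this $a$ and all $z\in Z$ we get $\|z_{a\cdot}\|_1\le\|z\|_1/(L+1)$, that is,
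\[
\|z_{a\cdot}\|_1\le\frac1L\sum_{a'\ne a}\|z_{a'\cdot}\|_1.
\]
So on $Z$ the quantity $-\sum_{b'\ne b}z_{ab'}$ is a well-defined linear functional of the rows $a'\ne a$, with norm at most $1/L$. Its Hahn--Banach extension gives the entries $v_{a'b'}$ for $a'\ne a$.
\end{proof}

\begin{theorem}\label{th_lower}
Let $N\ge1$, $\nu\in[0,1]$ and $M>0$. There are $n=O(N^5)$, $m=O(N^3)$ and a penalty $h\in\mathcal H(\nu,M)$ such that the following holds with $w=\one/m$. For every deterministic method with $N$ oracle calls there is a matrix $A$ on which its output $x$ satisfies
\[
F(x)-F^*\ge\frac1{512}\min\Big\{\frac M{(N+1)^{1+2\nu}},\ \frac1{N+1}\Big\}.
\]
\end{theorem}
\begin{proof}
Put $T=N+1$, $L=64T$, $D=N(L+1)$ and $m_0=2T(L+1)$.

\underline{The penalty.}
Consider a network with a source $a_0$ followed by $T$ layers of $D$ vertices, in which consecutive layers are completely joined. A point $x=(x^1,\dots,x^T)$ assigns flows to the edges. The block $x^1$ has entries $x^1_{a_0b}$, $b\in[D]$, and for $t\ge2$ the block $x^t$ has entries $x^t_{ab}$, $a,b\in[D]$. Define
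\[
(Bx)_{t,a}=\sum_{a'}x^t_{a'a}-\sum_bx^{t+1}_{ab},\qquad h(x)=\frac M8\sum_{t=1}^{T-1}\sum_{a=1}^D|(Bx)_{t,a}|^{1+\nu}.
\]
The matrix $B$ has entries in $\{0,\pm1\}$ and at most two nonzero entries in each column. The subgradient of $|\cdot|^{1+\nu}$ is $\nu$-H\"older with constant $4$. Hence $h\in\mathcal H(\nu,M)$.

\underline{The matrix.}
We take $m=Tm_0$ and a block-diagonal $A$, whose $t$-th block has $m_0$ rows, acts on $x^t$, and equals
\[
A_t=\frac1{m_0}\big(\one\one^\top+u_tv_t^\top\big).
\]
For some path $a_0,a_1,\dots,a_T$, the vectors $u_t$ and $v_t$ will have the following properties.
\begin{enumerate}
\item[(i)] $u_t\in[-1,L]^{m_0}$, $\la u_t,\one\ra=0$, and at least $m_0/(4L)$ entries of $u_t$ equal $L$.
\item[(ii)] $v_t$ equals $0$ on the edge $(a_{t-1},a_t)$ and $1$ on the other edges leaving $a_{t-1}$. Its remaining entries lie in $[-1/L,1/L]$.
\item[(iii)] If $(x_k,y_k)$ is the $k$-th query and $k<t$, then $\la v_t,x_k^t\ra=\la u_t,y_k^t\ra=0$.
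\end{enumerate}
By (i) and (ii), $A$ is nonnegative, has unit column sums and has no zero rows. By (iii), the answer to query $k$ depends only on the pairs $(u_t,v_t)$ with $t\le k$.

Suppose that query $t\le N$ has been submitted. We choose $a_t$ light for the span of $x_1^{t+1},\dots,x_t^{t+1}$. For $t\ge2$, the vertex $a_{t-1}$ is light for the span of $x_1^t,\dots,x_{t-1}^t$, so Lemma \ref{lem_hide}(b) gives $v_t$ with (ii) and (iii). For $t=1$, property (ii) determines $v_1$ and (iii) is void. We obtain $u_t$ from Lemma \ref{lem_hide}(a) applied to $\one,y_1^t,\dots,y_{t-1}^t$, which are at most $T$ vectors. If $p$ entries of $u_t$ equal $L$, then
\[
0=\la u_t,\one\ra\le(p+T)L-(m_0-p-T),
\]
so $p\ge T\ge m_0/(4L)$ and (i) holds. Now query $t$ can be answered.

When the method outputs $x\ge0$, we choose $a_T$ so that the edge $(a_{T-1},a_T)$ carries the least flow among the edges leaving $a_{T-1}$. We then choose $v_T$ and $u_T$ as before. All answers agree with the final matrix.

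\underline{The error.}
Let $x^*$ carry flow $1/T$ along the path. Then $Ax^*=w$ and $h(x^*)=0$. Put $S_t=\la\one,x^t\ra$. We may assume $F(x)<\infty$, so $S_t>0$. With $r_t=\la v_t,x^t\ra/S_t$ and $\varphi(s)=s-\ln(1+s)\ge0$, the identity $\la u_t,\one\ra=0$ gives
\begin{equation}\label{eq_gap}
\varepsilon:=F(x)-F(x^*)=\frac1T\sum_{t=1}^T\Big[\varphi(TS_t-1)+\frac1{m_0}\sum_{i=1}^{m_0}\varphi(u_{t,i}r_t)\Big]+h(x).
\end{equation}
This identity holds at every point where $F$ is finite, so $x^*$ is optimal. If $\varepsilon\ge1/(10T)$, there is nothing to prove. Otherwise $\varphi(TS_t-1)<1/10$, which implies $1/(2T)\le S_t\le2/T$ for all $t$.

Let $\lambda_t$ be the flow that leaves $a_{t-1}$ along edges other than $(a_{t-1},a_t)$. By (ii), $r_t\ge T\lambda_t/2-1/L$. The tangent to $\varphi$ at $s=1$ gives $\varphi(s)\ge(s-1)/2$. So, by (i),
\[
\frac1{m_0}\sum_i\varphi(u_{t,i}r_t)\ge\frac{\varphi(Lr_t)}{4L}\ge\frac18\Big(r_t-\frac1L\Big)\ge\frac{T\lambda_t}{16}-\frac1{4L}.
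\]
Let $\beta_t=|(Bx)_{t,a_t}|$ for $t<T$. From \eqref{eq_gap} and Jensen's inequality we obtain
\begin{equation}\label{eq_two}
\varepsilon\ge\frac1{16}\sum_{t=1}^T\lambda_t-\frac1{256T},\qquad\varepsilon\ge\frac M{8T^\nu}\Big(\sum_{t=1}^{T-1}\beta_t\Big)^{1+\nu}.
\end{equation}
Finally, let $\phi_t$ be the flow on the edge $(a_{t-1},a_t)$. Then $\phi_1=S_1-\lambda_1$ and $\phi_{t+1}\ge\phi_t-\beta_t-\lambda_{t+1}$, while $\phi_T\le S_T/D$ by the choice of $a_T$. Hence
\[
\sum_{t=1}^T\lambda_t+\sum_{t=1}^{T-1}\beta_t\ge\frac1{2T}-\frac2{TD}\ge\frac1{4T}.
\]
One of the two sums is at least $1/(8T)$. By \eqref{eq_two}, either $\varepsilon\ge1/(256T)$ or $\varepsilon\ge M/(512\,T^{1+2\nu})$.
\end{proof}

The first term of \eqref{eq_rate} follows from a nonnegative version of the classical chain construction for quadratic problems \cite{ny}.

\begin{theorem}\label{th_lower0}
Let $N\ge1$ and $h=0$. There are $n,m=O(N^2)$ and $w$ such that for every deterministic method with $N$ oracle calls there is a matrix $A$ on which its output $x$ satisfies $F(x)-F^*\ge\frac1{80}(N+2)^{-2}$.
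\end{theorem}
\begin{proof}
Put $T=N+2$ and $m_0=2T$, and split $x$ into $T$ blocks $x^t\in\R^T$. Let $S_t=\la\one,x^t\ra$ and $r_t=\la v_t,x^t\ra$, where $v_1=\one$ and each $v_t\in[-1,1]^T$ has an entry equal to $1$. The vector $Ax$ consists of the two numbers $S_1/2$, $S_T/2$ and the groups
\[
(Ax)^t=\frac1{2m_0}\big[(S_t+S_{t+1})\one+(r_t-r_{t+1})u_t\big]\in\R^{m_0},\qquad t=1,\dots,T-1,
\]
where $u_t\in[-1,1]^{m_0}$ and $\la u_t,\one\ra=0$. Then $A\ge0$ has unit column sums. Let $x^*$ put mass $1/T$ in each block on a coordinate where $v_t$ equals $1$. The vector $w=Ax^*$ is positive, sums to one, and does not depend on the $u_t$ and $v_t$. The point $x^*$ is optimal.

Let $(x_k,y_k)$ be the queries and $x_{N+1}=x$ the output. For $t\ge2$ we choose $v_t$ orthogonal to $x_1^t,\dots,x_{t-1}^t$ by normalizing a nonzero solution of these $t-1<T$ equations. By Lemma \ref{lem_hide}(a) we choose $u_t$ orthogonal to $\one,y_1^t,\dots,y_{t-1}^t$ with $\|u_t\|_2^2\ge m_0/2$. The answer to query $k$ depends only on $v_1,\dots,v_{k+1}$ and $u_1,\dots,u_k$, so these choices can be made while the method runs.

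At the output, $r_1=S_1$ and $r_T=0$. Testing the $t$-th group of $Ax-w$ against $u_t$, we get
\[
\Delta:=\|Ax-w\|_1\ge\frac12\Big|S_1-\frac1T\Big|+\frac14\sum_{t=1}^{T-1}|r_t-r_{t+1}|\ge\frac1{4T}.
\]
The difference $F(x)-F^*$ is the generalized Kullback--Leibler divergence between $w$ and $Ax$. By the Cauchy--Schwarz inequality,
\[
F(x)-F^*\ge\sum_i\big(\sqrt{(Ax)_i}-\sqrt{w_i}\big)^2\ge\frac{\Delta^2}{2(2+\Delta)}\ge\frac1{80T^2}.\qedhere
\]
\end{proof}

Since $0\in\mathcal H(\nu,M)$, Theorems \ref{th_lower} and \ref{th_lower0} and Corollary \ref{cor_upper} prove \eqref{eq_rate}. On the hard instances $\ln(nN)=O(\ln N)$. The table lists the main regimes.

\begin{center}
\begin{tabular}{|l|c|}
\hline
Penalty & Optimal error, up to logarithms\\\hline
Arbitrary convex & $N^{-1}$\\\hline
$\nu=0$, $M=1$ & $N^{-1}$\\\hline
$0<\nu<1/2$, $M=1$ & $N^{-1-2\nu}$\\\hline
$1/2\le\nu\le1$, $M=1$ & $N^{-2}$\\\hline
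Quadratic, $N\le M\le N^2$ & $MN^{-3}$\\\hline
\end{tabular}
\end{center}

In the first two rows, the penalized EM algorithm is already optimal up to a factor $O(\ln n)$. We recall the argument, which is that of Csisz\'ar and Tusn\'ady \cite{csiszar}. Let $w>0$. The algorithm starts from $p_0=\one/n$ and computes
\[
x_k=\argmin_{x>0}\big\{H(x)-\la p_{k-1},\ln x\ra\big\},\qquad p_k=x_k\circ\rho(x_k).
\]
Put $p^*=x^*\circ A^T(w/Ax^*)$, and let $\mathrm{KL}$ denote the relative entropy. The log-sum inequality, the bound $\ln s\le s-1$ and the inclusion $p_{k-1}/x_k\in\partial H(x_k)$ give
\begin{align*}
\mathrm{KL}(p^*\|p_k)&\le\la p^*,\ln(x^*/x_k)\ra+f(x^*)-f(x_k)\\
&\le\mathrm{KL}(p^*\|p_{k-1})+\la p_{k-1}/x_k,x^*\ra-1+f(x^*)-f(x_k)\\
&\le\mathrm{KL}(p^*\|p_{k-1})+F^*-F(x_k).
\end{align*}
Since EM does not increase $F$, it follows that $F(x_k)-F^*\le\ln n/k$.

\section{Conclusion}

We have determined, up to logarithmic factors, the data-independent complexity of the penalized Poisson likelihood problem for deterministic methods. Unlike in smooth composite optimization, it depends on the regularity of a penalty that is known exactly. For fixed $M$, the optimal exponent is $\min\{1+2\nu,2\}$, and one method attains it for all $\nu$ with no assumption on the distance of the solution from the boundary.

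Several questions remain open. The lower bounds do not cover randomized methods. They are worst-case bounds over a class of penalties, so a particular non-smooth penalty, such as total variation on a planar grid, may still allow acceleration. The upper bound assumes exact products with a fixed matrix and exact solutions of \eqref{eq_step}. We have not optimized its constants or logarithmic factors, and we make no claim about the practical performance of UIPM.

\begin{thebibliography}{99}

\bibitem{ao} J.~M. Aguirre and D.~M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.

\bibitem{azo} Z.~Allen-Zhu and L.~Orecchia. Using optimization to break the epsilon barrier: a faster and simpler width-independent algorithm for solving positive linear programs in parallel. In \emph{SODA}, 2015.

\bibitem{bbt} H.~H. Bauschke, J.~Bolte, and M.~Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. \emph{Math. Oper. Res.}, 42:330--348, 2017.

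\bibitem{beck2009} A.~Beck and M.~Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2:183--202, 2009.

\bibitem{chu} C.-N. Chu and Y.-H. Li. Multiplicative gradient method for log-homogeneous optimization: a unified mirror-descent framework. arXiv:2610.16335, 2026.

\bibitem{ccly} M.~B. Cohen, B.~Cousins, Y.~T. Lee, and X.~Yang. A near-optimal algorithm for approximating the John ellipsoid. In \emph{COLT}, 2019.

\bibitem{cover} T.~M. Cover. An algorithm for maximizing expected log investment return. \emph{IEEE Trans. Inform. Theory}, 30:369--373, 1984.

\bibitem{csiszar} I.~Csisz\'ar and G.~Tusn\'ady. Information geometry and alternating minimization procedures. \emph{Statistics and Decisions}, Supplement 1:205--237, 1984.

\bibitem{dgn} O.~Devolder, F.~Glineur, and Y.~Nesterov. Intermediate gradient methods for smooth convex problems with inexact oracle. CORE Discussion Paper 2013/17, 2013.

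\bibitem{dlps} J.~Diakonikolas, C.~Li, S.~Padmanabhan, and C.~Song. A fast scale-invariant algorithm for non-negative least squares with non-negative data. In \emph{NeurIPS}, 2022.

\bibitem{dn} N.~Doikov and Y.~Nesterov. Contracting proximal methods for smooth convex optimization. \emph{SIAM J. Optim.}, 30:3146--3169, 2020.

\bibitem{dtab} R.-A. Dragomir, A.~B. Taylor, A.~d'Aspremont, and J.~Bolte. Optimal complexity and certification of Bregman first-order methods. \emph{Math. Program.}, 194:41--83, 2022.

\bibitem{hrx} F.~Hanzely, P.~Richt\'arik, and L.~Xiao. Accelerated Bregman proximal gradient methods for relatively smooth convex optimization. \emph{Comput. Optim. Appl.}, 79:405--440, 2021.

\bibitem{he} N.~He, Z.~Harchaoui, Y.~Wang, and L.~Song. Fast and simple optimization for Poisson likelihood models. arXiv:1608.01264, 2016.

\bibitem{kdg} D.~Kamzolov, P.~Dvurechensky, and A.~Gasnikov. Universal intermediate gradient method for convex problems with inexact oracle. arXiv:1712.06036, 2017.

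\bibitem{lfn} H.~Lu, R.~M. Freund, and Y.~Nesterov. Relatively smooth convex optimization by first-order methods, and applications. \emph{SIAM J. Optim.}, 28:333--354, 2018.

\bibitem{ny} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{nesterov2013} Y.~Nesterov. Gradient methods for minimizing composite functions. \emph{Math. Program.}, 140:125--161, 2013.

\bibitem{nesterov2015} Y.~Nesterov. Universal gradient methods for convex optimization problems. \emph{Math. Program.}, 152:381--404, 2015.

\bibitem{shepp} L.~A. Shepp and Y.~Vardi. Maximum likelihood reconstruction for emission tomography. \emph{IEEE Trans. Med. Imaging}, 1:113--122, 1982.

\bibitem{zhao2021} R.~Zhao. Convergence rate analysis of the multiplicative gradient method for PET-type problems. arXiv:2109.05601, 2021.

\bibitem{zhao2022} R.~Zhao. The generalized multiplicative gradient method for a class of convex optimization problems over symmetric cones. arXiv:2207.13198, 2022.

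\end{thebibliography}

\end{document}
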